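# A Short Proof of the Local Convergence of Three Jarratt-Like Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the local convergence theorem of Sharma, Kumar and Argyros for a Jarratt-like method in Banach spaces, with the same radius of convergence and the same error bounds. The first Fréchet-derivative is assumed to be invertible at the solution and to satisfy their generalized Lipschitz and growth conditions. After a normalization, one resolvent estimate controls both the second and the third sub-step, and no preliminary lemma is needed. We also prove their theorems for two companion methods. Uniqueness is obtained among the solutions joined to the given one by a segment in the domain. This restriction is implicit in the original proof, and an example shows that it cannot be dropped.

**Keywords:** Jarratt-like methods; local convergence; radius of convergence; Banach space; resolvent identity

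**MSC:** 49M15; 65H10; 65J15

## 1. Introduction

Let $X$ and $Y$ be Banach spaces and let $H:D\subseteq X\to Y$ be continuously Fréchet-differentiable. We are concerned with approximating a solution $\delta$ of

$$H(x)=0. \tag{1}$$

Newton's method is the classical tool for this problem. Jarratt [1] raised its order from two to four by evaluating the derivative at one more point. Building on this idea, Alzahrani et al. [2] constructed a family of methods that have order six for sufficiently smooth $H$. Three members of the family have the form

$$
\begin{aligned}
y_n&=x_n-\tfrac23H'(x_n)^{-1}H(x_n),\\
z_n&=x_n-W_nH'(x_n)^{-1}H(x_n),\\
x_{n+1}&=z_n-\big[6(H'(x_n)+H'(y_n))^{-1}-2H'(x_n)^{-1}\big]H(z_n).
\end{aligned}\tag{2}
$$

With $T_n=(H'(x_n)+H'(y_n))^{-1}H'(x_n)$, the weights are as follows.

**Method-I:** $W_n=12T_n^2-9T_n+\frac52I$.

**Method-II:** $W_n=9T_n+\frac32T_n^{-1}-\frac{13}2I$.

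**Method-III:** $W_n=\frac14\big[3(3H'(y_n)-H'(x_n))^{-1}(H'(x_n)+H'(y_n))+I\big]$.

The analysis in [2] uses derivatives of high order. Sharma, Kumar and Argyros [3] obtained a convergence ball, error bounds and a uniqueness ball from conditions on $H'$ alone. Their main result, Theorem 1 of [3], concerns Method-I. Its proof first rewrites the method in a separate lemma and then estimates the resulting products term by term.

Related results for other Jarratt-type methods appear in [4,5]. General three-step schemes are studied in [6] under conditions on the operators that occur in them; for a given method these operators must still be estimated. The order of other Jarratt-like methods is derived in [7] using derivatives up to the third. We know of no other proof of the theorem of [3] with its explicit bounds.

Our proof rests on one observation. Let $P$ be the inverse of $H'(x)$, and let $Q$ be the inverse of the mean of $H'(x)$ and $H'(y)$. The second and third sub-steps of Method-I are governed by the same operator

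$$Q+\lambda(Q-P),$$

with $\lambda=1$ and $\lambda=2$, respectively. A single bound for this operator gives both error estimates. The only other algebra is the factorization of a scalar quadratic.

The scalar functions and the comparison with the Newton step are taken from [3], and our formula for $z_n$ agrees, once expanded, with the one found there. The normalization $H'(\delta)=I$ is the usual affine invariance [8]. No result of [3] is used in the proofs.

Section 2 treats the three methods in turn; the proof of the main theorem is entirely contained in Section 2.1. Section 3 gives two examples, and Section 4 concludes.

## 2. Local Convergence Analysis

We write $U(v,\rho)$ and $\bar U(v,\rho)$ for the open and closed balls with center $v$ and radius $\rho$. Apart from the fundamental theorem of calculus, we use only the Neumann series: for $L\in\mathcal L(X,X)$,

$$\|L-I\|\le t<1\quad\Longrightarrow\quad L \text{ is invertible and } \|L^{-1}\|\le\frac1{1-t}. \tag{3}$$

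### 2.1. Convergence for Method-I

Let $\xi_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\xi_0(0)=0$. Suppose that $\xi_0(s)=1$ has a positive solution, and let $\rho_0$ be the smallest one. Let $\xi,\xi_1:[0,\rho_0)\to[0,\infty)$ be continuous and nondecreasing, with

$$\xi(0)=0,\qquad \xi_1(0)<3. \tag{4}$$

Put

$$N(s)=\int_0^1\xi((1-\theta)s)\,d\theta,\qquad M(s)=\int_0^1\xi_1(\theta s)\,d\theta .$$

Here and below, a scalar function written without an argument is evaluated at $s$, and $\alpha=\xi_0(s)$. The functions of [3] are

$$g_1=\frac{N+M/3}{1-\alpha},\qquad \beta=\xi_0(g_1s),\qquad p=\frac{\alpha+\beta}2,$$

$$g_2^1=\frac N{1-\alpha}+\frac{3pM}{2(1-p)^2}\Big(1+\frac p{1-\alpha}\Big),\qquad
g_3^1=\Big(1+\frac{(2p+\xi_1)\,M(g_2^1s)}{(1-\alpha)(1-p)}\Big)g_2^1,$$

where superscripts on $g$ label the method. Let $r$ be the largest number in $(0,\rho_0]$ such that

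$$g_1(s)<1,\quad g_2^1(s)<1,\quad g_3^1(s)<1\qquad\text{for all } s\in[0,r). \tag{5}$$

Each inequality makes the next function well defined; in particular, $g_1<1$ gives $\beta\le p\le\alpha<1$. Such an $r$ exists by continuity, because $g_1(0)<1$ and $g_2^1(0)=g_3^1(0)=0$. It is the radius $\min\{r_1,r_2,r_3\}$ of [3], where $r_i$ is the first point at which the $i$-th function equals $1$. The formulas show that all three functions are nondecreasing on $[0,r)$.

**Theorem 1.** *Let $H:D\subseteq X\to Y$ be continuously Fréchet-differentiable, and let $\delta\in D$ satisfy $H(\delta)=0$ and $H'(\delta)^{-1}\in\mathcal L(Y,X)$. Put $D_0=D\cap U(\delta,\rho_0)$. With $\xi_0,\xi,\xi_1$ and $r$ as above, suppose that $\bar U(\delta,r)\subset D$ and*

$$\|H'(\delta)^{-1}(H'(x)-H'(\delta))\|\le\xi_0(\|x-\delta\|),\qquad x\in D, \tag{6}$$

$$\|H'(\delta)^{-1}(H'(x)-H'(y))\|\le\xi(\|x-y\|),\qquad x,y\in D_0,\ \|x-y\|<\rho_0, \tag{7}$$

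$$\|H'(\delta)^{-1}H'(x)\|\le\xi_1(\|x-\delta\|),\qquad x\in D_0. \tag{8}$$

*Then, for each $x_0\in U(\delta,r)\setminus\{\delta\}$, the iterates of Method-I are well defined and remain in $U(\delta,r)$, and $x_n\to\delta$. With $e_n=\|x_n-\delta\|$,*

$$\|y_n-\delta\|\le g_1(e_n)e_n,\qquad \|z_n-\delta\|\le g_2^1(e_n)e_n,\qquad e_{n+1}\le g_3^1(e_n)e_n, \tag{9}$$

*and each right-hand side is smaller than $e_n$ unless $x_n=\delta$.*

*Moreover, let $r^*\ge r$ satisfy $\int_0^1\xi_0(\theta r^*)\,d\theta<1$. Then $\delta$ is the only solution $v$ of (1) in $D\cap\bar U(\delta,r^*)$ for which the segment $[\delta,v]$ lies in $D$. In particular, if $D$ is convex, it is the only solution in $D\cap\bar U(\delta,r^*)$.*

**Proof.** Replacing $H$ by $x\mapsto H'(\delta)^{-1}H(\delta+x)$ only translates the iterates. We may therefore assume that $\delta=0$ and $H'(0)=I$. Then $\xi_1\ge1$ by (8). For $\|v\|=t<r$, the formula $H(v)=\int_0^1H'(\theta v)v\,d\theta$ and conditions (7) and (8) give

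$$\|H(v)\|\le M(t)t,\qquad \|H'(v)v-H(v)\|\le N(t)t. \tag{10}$$

Consider one iteration $x\mapsto y,z,x_+$ with $s=\|x\|<r$, and put $a=H'(x)$. By (3) and (6), $P=a^{-1}$ exists and $\|P\|\le1/(1-\alpha)$. The Newton point $w=x-PH(x)$ equals $P(ax-H(x))$, so (10) gives

$$\|w\|\le\frac{Ns}{1-\alpha},\qquad \|y\|=\big\|w+\tfrac13PH(x)\big\|\le g_1s. \tag{11}$$

Put $b=H'(y)$, $m=\frac12(a+b)$ and $h=\frac12(a-b)=a-m$. Since $\|a-I\|\le\alpha$ and $\|b-I\|\le\beta$, both $\|m-I\|$ and $\|h\|$ are at most $p$. Hence $Q=m^{-1}$ exists and $\|Q\|\le1/(1-p)$. The resolvent identity $Q-P=QhP$ now gives, for $\lambda\ge0$,

$$\|Q+\lambda(Q-P)\|\le\frac1{1-p}\Big(1+\frac{\lambda p}{1-\alpha}\Big). \tag{12}$$

The operator $T=\frac12Qa$ satisfies $2T-I=Qh$ and $(4T-I)P=2Q-P$. Since

$$12T^2-9T+\tfrac52I=I+\tfrac32(2T-I)(4T-I),$$

the last two sub-steps read

$$z=w-\tfrac32Qh\,(2Q-P)H(x),\qquad x_+=z-(3Q-2P)H(z).$$

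Using (10), (11) and (12), first with $\lambda=1$ and then with $\lambda=2$, we obtain

$$\|z\|\le\frac{Ns}{1-\alpha}+\frac{3pMs}{2(1-p)^2}\Big(1+\frac p{1-\alpha}\Big)=g_2^1s, \tag{13}$$

$$\|x_+\|\le\Big(1+\frac{(2p+1-\alpha)\,M(g_2^1s)}{(1-\alpha)(1-p)}\Big)g_2^1s\le g_3^1s, \tag{14}$$

where the last step uses $1-\alpha\le\xi_1$.

By (5), the points $y,z,x_+$ lie in $U(0,r)$. Thus all iterates exist and satisfy (9). As $e_n$ is nonincreasing, $e_{n+1}\le g_3^1(e_0)e_n$ with $g_3^1(e_0)<1$, and so $x_n\to0$.

Finally, let $0<\|v\|\le r^*$ and $[0,v]\subset D$. By (6),

$$\|H(v)-v\|=\Big\|\int_0^1(H'(\theta v)-I)v\,d\theta\Big\|\le\|v\|\int_0^1\xi_0(\theta\|v\|)\,d\theta<\|v\|. \tag{15}$$

Hence $H(v)\ne0$. $\square$

### 2.2. Convergence for Method-II

The three methods differ only in the second sub-step. For the other two methods it therefore suffices to replace (13). We keep the normalization and notation of the preceding proof.

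Following [3], define

$$g_2^2=\frac N{1-\alpha}+\frac{3pM}{2(1-p)(1-\alpha)^2},\qquad
g_3^2=\Big(1+\frac{(2p+2\xi_1)\,M(g_2^2s)}{(1-\alpha)(1-p)}\Big)g_2^2,$$

and define $r$ by (5) with $g_2^2,g_3^2$ in place of $g_2^1,g_3^1$. The next theorem is stated in [3] without a separate proof. To reach exactly the function $g_2^2$, we use a cancellation among the second order terms.

**Theorem 2.** *Suppose that the hypotheses of Theorem 1 hold with this $r$. Then its conclusions hold for Method-II, with $g_2^2,g_3^2$ in place of $g_2^1,g_3^1$.*

**Proof.** First, $\alpha<\frac15$ for $s<r$. Otherwise $p\ge\frac1{10}$, and $\xi_1\ge1$ would give $g_2^2\ge\frac{25}{96}$ and $g_3^2\ge\frac{73}{18}\cdot\frac{25}{96}>1$.

We have $TP=\frac12Q$ and $T^{-1}=2I-2Ph$, so the weight $W$ satisfies

$$WP=P+\tfrac92(Q-P)-3PhP.$$

From $Q-P=QhP=PhQ$ we get $Q-P=PhP+PhQhP$. Therefore

$$z=w-\tfrac32GH(x),\qquad G=P(h+3hQh)P.$$

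Write $a_0=a-I$, $b_0=b-I$ and $m_0=m-I$. Then $Q=I-m_0Q$, $a_0=m_0+h$ and $b_0=m_0-h$, whence

$$
\begin{aligned}
a(h-G)a&=a_0h+ha_0-3h^2+a_0ha_0+3hm_0Qh\\
&=b_0h+hm_0+a_0ha_0+3hm_0Qh .
\end{aligned}
$$

Taking norms in $G=h-P\,[a(h-G)a]\,P$ yields

$$
\begin{aligned}
\|G\|&\le\frac p{(1-\alpha)^2}\Big[(1-\alpha)^2+\beta+p+\alpha^2+\frac{3p^2}{1-p}\Big]\\
&=\frac p{(1-\alpha)^2}\Big[\frac1{1-p}+\Big(\beta-2\alpha+2\alpha^2+\frac{2p^2}{1-p}\Big)\Big].
\end{aligned}
$$

Since $\beta\le p\le\alpha<\frac15$, the last parenthesis is at most $\alpha(-1+\frac25+\frac12)\le0$. With (10) and (11), this gives $\|z\|\le g_2^2s$. The argument from (14) onward applies with $g_2^2$ and $g_3^2$, because $1-\alpha\le2\xi_1$. $\square$

### 2.3. Convergence for Method-III

Again following [3], put $q=\frac12(\alpha+3\beta)$ and

$$g_2^3=\frac N{1-\alpha}+\frac{3pM}{2(1-q)(1-\alpha)},\qquad
g_3^3=\Big(1+\frac{(2p+2\xi_1)\,M(g_2^3s)}{(1-\alpha)(1-p)}\Big)g_2^3 .$$

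Let $r$ be the largest number in $(0,\rho_0]$ such that $g_1$, $q$, $g_2^3$ and $g_3^3$ are all less than $1$ on $[0,r)$.

**Theorem 3.** *Suppose that the hypotheses of Theorem 1 hold with this $r$. Then its conclusions hold for Method-III, with $g_2^3,g_3^3$ in place of $g_2^1,g_3^1$.*

**Proof.** The operator $B=3b-a$ satisfies $\|\frac12B-I\|\le q<1$. By (3), it is invertible and $\|B^{-1}\|\le1/(2(1-q))$. Since $a+b=B+4h$, the weight is $I+3B^{-1}h$. Thus

$$z=w-3B^{-1}hPH(x),$$

and $\|z\|\le g_2^3s$ by (10) and (11). We conclude as in Theorem 2. $\square$

**Remark 1.**

**(a)** It is also assumed in [3] that $p(s)=1$ has a positive solution. Our proofs do not need this assumption.

**(b)** The third formula in Lemma 1 of [3] has $-2H'(x_n)$ where $-H'(x_n)$ is required, as $H(x)=x$ shows. Estimate (14) confirms that the published function $g_3^1$ is nevertheless valid.

**(c)** The same estimates give a sharper bound for Method-I. Write

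$$x_+=(z-H(z))-\big[(Q-I)+2(Q-P)\big]H(z).$$

Bound $\|z-H(z)\|$ as in (15), and use $\|Q-I\|=\|Q(I-m)\|\le p/(1-p)$ together with $Q-P=QhP$. This gives $\|x_+\|\le\tilde g_3s$, where

$$\tilde g_3=\Big(\int_0^1\xi_0(\theta g_2^1s)\,d\theta+\frac{(3-\alpha)p\,M(g_2^1s)}{(1-\alpha)(1-p)}\Big)g_2^1\le g_3^1 .$$

This function is also continuous and nondecreasing, and it vanishes at $0$. Hence Theorem 1 remains true with $\tilde g_3$ in place of $g_3^1$ in both (5) and (9), provided that $D$ contains the ball with the new radius.

## 3. Numerical Examples

**Example 1.** We return to Example 1 of [3]. Let $X=Y=C[0,1]$ with the maximum norm, $D=\bar U(0,1)$, $\delta=0$ and

$$H(\mu)(x)=\mu(x)-5\int_0^1x\tau\,\mu(\tau)^3\,d\tau .$$

Conditions (6)–(8) hold with $\xi_0(s)=7.5s$, $\xi(s)=15s$ and $\xi_1(s)=2$. The radius reported in [3] for Method-I is $0.00602156$. At $s=2/105$ we find

$$\alpha=\tfrac17,\qquad g_1=\tfrac{17}{18},\qquad p=\tfrac5{36},\qquad g_2^1=\tfrac16+\tfrac{1255}{1922}<0.82,$$

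$$\tilde g_3=\Big(\frac{g_2^1}{14}+\frac{100}{93}\Big)g_2^1<0.93 .$$

By monotonicity, Remark 1(c) guarantees convergence whenever $\|x_0\|\le2/105\approx0.019$. This is more than three times the earlier radius.

**Example 2.** The uniqueness statement in [3] imposes no condition on the shape of $D$, although its proof integrates along a segment. Some such condition is necessary. Let $X=Y=\mathbb R$, $D=(-1,1)\cup(1,2)$, $\delta=0$ and

$$H(x)=\begin{cases}x,&-1<x<1,\\ x-\frac32,&1<x<2.\end{cases}$$

Then $H'\equiv1$, so (6)–(8) hold with $\xi_0(s)=\xi(s)=s$ and $\xi_1(s)=1+s$. Here $g_1(s)=(1+2s)/(3(1-s))$, so $r\le\frac25$ and $\bar U(0,r)\subset D$. The equation $p(s)=1$ also has a solution in $(0,1)$, so every hypothesis of [3] is met.

For $r^*=\frac32$ we have $\int_0^1\xi_0(\theta r^*)\,d\theta=\frac34<1$. Yet $\frac32$ is a second solution in $D\cap\bar U(0,r^*)$.

## 4. Conclusions

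Under conditions (4) and (6)–(8), the radius and error bounds of [3] for Method-I follow from the Newton estimate (11), one quadratic factorization and the resolvent bound (12). Methods II and III require a new estimate only for the second sub-step. Uniqueness follows from the single inequality (15), under a segment condition that holds for every convex domain and cannot be omitted in general. As in [3], the results concern convergence and error bounds; they do not assert order six under these hypotheses.
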